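# Spectra of Graphon Shift Operators: a Quantitative Mercer Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral filter acts on a graphon through the eigenvalues of the graphon shift operator. We ask which sequences occur as these eigenvalues. Square summability is necessary. It is not sufficient, because a graphon is bounded, and boundedness ties the positive eigenvalues to the negative ones.

Let $S_n^+$ be the sum of the $n$ largest positive eigenvalues, and $S_N^-$ the sum of the moduli of the $N$ most negative ones. There are three main results: 1) every graphon $W$ satisfies $S_n^+-S_N^-\le\|W\|_\infty\sqrt{1+(n-1)/k}$ whenever $n+N\ge\binom{n+k-1}{k}$, 2) this inequality is optimal up to an absolute constant for all $n$ and $N$, and 3) up to a power of $\log n$, it is the only restriction on the spectrum, in the sense that every sequence satisfying a logarithmically stronger inequality, for both signs, is exactly the spectrum of a graphon. For example, if the negative eigenvalues are $O(1/j)$, then the positive eigenvalues are $O(j^{-2/3}\log^{1/3}j)$, and the exponent $2/3$ is optimal.

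## 1 Introduction

In the graphon model of transferability, a graph filter is compared with its limit $h(T_W)$, where $T_W$ is the integral operator of a bounded symmetric kernel $W$. The eigenvalues of $T_W$ are the frequencies of the model. Maskey, Levie and Kutyniok [12] developed this theory without continuity assumptions on $W$. They also introduced *unbounded graphon shift operators*, which are self-adjoint operators whose restriction to each frequency band is given by a graphon.

This definition starts from an operator and asks for a kernel, so it leads to an inverse problem.

> *Which sequences of real numbers are the eigenvalues of a graphon shift operator?*

The criterion given in [12, Proposition 4.9] is square summability in each band. This is the right criterion for square-integrable kernels, and the conclusion drawn from it there, for the Laplacian on the circle, is correct. For bounded kernels it is not sufficient, even if the eigenfunctions may be chosen freely. By Mercer's theorem [13], a bounded positive semidefinite kernel has summable eigenvalues, so no graphon has the spectrum $(1/j)_j$. On the other hand, every square-summable sequence that is symmetric about zero is the spectrum of a graphon (Proposition 4.4).

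The answer must therefore depend on how the two signs are balanced. We determine how far one sign can outweigh the other, and we show that this is the only obstruction, up to a logarithmic factor.

### 1.1 Comparison with Other Works

Suppose that $|W|\le1$. The Hilbert–Schmidt bound gives $S_n^+\le\sqrt n$, and Mercer's argument gives $S_\infty^+\le S_\infty^-+1$. The first estimate ignores the negative eigenvalues. The second says nothing once they fail to be summable. These two estimates are the cases $k=1$ and $k\to\infty$ of our inequality, with the same constants. Extensions of Mercer's expansion to indefinite kernels, such as [9], concern convergence and decay under regularity assumptions, which we do not make.

The maximal value of $S_n^+$ has been studied closely through projection constants [5], with recent applications to the $n$-th eigenvalue of a graph by Sivashankar [16] and Wakhare [18]. For $N=0$ these works give finer constants than ours. Lu [11] shows that extremal tuples of finitely many positive and negative eigenvalues are attained by step graphons, and surveys the known feasible regions for pairs of eigenvalues. These results do not give the dependence on $N$, and they do not prescribe an entire spectrum.

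Two earlier results are closer to our inequality. The bounds of Welch [19] and Alon [1] concern low-rank matrices with small off-diagonal entries. Our inequality requires neither low rank nor a spectral gap, and it recovers a bound of this type for Gram matrices (Subsection 4.5). Jin, Milojević, Tomon and Zhang [10] prove a recursive inequality for sums of large eigenvalues of a graph whose least eigenvalue is small in modulus. Their proof uses that the adjacency matrix has entries $0$ and $1$. Ours uses only boundedness and allows arbitrary negative eigenvalues.

To our knowledge, neither the inequality nor its converse has appeared before.

### 1.2 Survey of Related Techniques

**Products of eigenfunctions.** Counting homogeneous polynomials is the main step in [19, 1], and the span of pairwise products of eigenvectors is used in [10]. Our test operator is modelled on the de la Vallée Poussin kernels that Bożejko and Pełczyński [4] build from sumsets of characters. Their construction relies on translation invariance. We replace this by the radial isotropic position of Tyler [17] and Forster [7].

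**Random signs.** Our converse uses doubly exponential scales, as in the work of Salem and Zygmund [15] on random Fourier series. To obtain the eigenvalues exactly, we need pairwise independent signs supported on a restricted set. The separation and hypercontractivity argument for this is due to Austrin and Håstad [2]. We prove the adaptive version that we need.

### 1.3 Summary of the Main Contributions

**A sharp inequality.** The following is stated precisely in Theorems 4.1 and 4.2.

**Theorem 1.1 (informal).** *Among graphons with $|W|\le1$, the largest value of $S_n^+-S_N^-$ has order $\sqrt{1+n/k}$, where $k$ is determined by $\binom{n+k-1}{k}\approx n+N$.*

**A converse.** The following is stated precisely in Theorem 4.3.

**Theorem 1.2 (informal).** *Consider the condition*
$$
S_n^\pm-S_N^\mp\le C\Big(1+\sqrt{\frac{n}{\log N}}\,(\log n)^\gamma\Big)\qquad\text{for all } n,N\ge2 .
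$$
*Every graphon spectrum satisfies it with $\gamma=1/2$. Every sequence that satisfies it with some $\gamma<-1$ is a graphon spectrum.*

**Decay rates.** We deduce which pairs of power laws occur for the positive and negative eigenvalues, except for one pair of exponents (Corollary 4.6).

The two conditions in Theorem 1.2 do not coincide, and we do not obtain an exact characterization. Proposition 4.8 shows that a quantitative characterization without logarithmic loss would have to resolve a classical question on nearly orthogonal vectors.

### 1.4 Overview

Section 2 fixes notation and lists the standard facts that we use. Section 3 introduces balanced sequences and the two constructions behind the proofs. Section 4 contains the main results. The longer proofs are in the Appendix.

## 2 Graphon Analysis

All function spaces are real, and $\log$ is the natural logarithm. We write $x\lesssim y$ if $x\le Cy$ with $C$ independent of the running indices, and $x\asymp y$ if $x\lesssim y\lesssim x$. The symbol $\preceq$ denotes the positive semidefinite order.

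### 2.1 Graphons and Their Spectra

As in [12], a *graphon* is a bounded symmetric measurable function $W:[0,1]^2\to\mathbb R$. Its *graphon shift operator (GRSO)* is the operator
$$
T_Wf(x)=\int_0^1W(x,y)f(y)\,dy
$$
on $L^2[0,1]$. We use the same notation for square-integrable kernels.

A symmetric $M\times M$ matrix $A$ induces a step graphon on $M$ equal intervals, whose nonzero eigenvalues are those of $A/M$. Our inequalities therefore apply to finite weighted graphs as well.

**Definition 2.1.** A *list* is a finite or countable family $\lambda=(\lambda_j)_{j\in J}$ of nonzero real numbers, with finitely many terms outside each neighborhood of $0$.

1. We denote its positive terms by $\lambda_1^+\ge\lambda_2^+\ge\cdots$ and the moduli of its negative terms by $\lambda_1^-\ge\lambda_2^-\ge\cdots$, padding with zeros. We put $S_n^\pm=\sum_{j\le n}\lambda_j^\pm$.
2. The list is a *graphon spectrum* if it is the family of nonzero eigenvalues, with multiplicity, of some GRSO.

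### 2.2 Unbounded Graphon Shift Operators

**Definition 2.2** ([12, Definition 4.8])**.** Let $\mathcal L$ be a self-adjoint operator in $L^2[0,1]$ whose spectrum consists of eigenvalues, and let $P_{\mathcal L}(R)$ be its spectral projection for $[-R,R]$. Then $\mathcal L$ is an *unbounded GRSO* if $\mathcal LP_{\mathcal L}(R)$ is a GRSO for every $R>0$.

### 2.3 Functions on the Discrete Cube

We give $\{\pm1\}^d$ the uniform measure and write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(x)=\prod_{j\in A}x_j$. We use three standard facts.

* **Hypercontractivity** [14, Theorem 9.21]. If $p$ has degree at most $r$ and $q\ge2$, then $\|p\|_q\le(q-1)^{r/2}\|p\|_2$. Since $\|p\|_2^3\le\|p\|_1\|p\|_4^2$, this gives
$$
\|p\|_2\le3^r\|p\|_1. \tag{1}
$$
* **Hoeffding's inequality** [8]. For $t>0$, the event $|\sum_jc_jx_j|>t\|c\|_2$ has probability at most $2e^{-t^2/2}$.
* **Counting sign patterns** [6, Chapter 13]. If $g$ ranges over a $D$-dimensional space of functions on a set of $M$ points, there are at most $(M+1)^D$ distinct sets $\{g\le0\}$.

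## 3 The Balance Framework

### 3.1 Balanced Lists

**Definition 3.1.** Let $\gamma\in\mathbb R$. A list is *$\gamma$-balanced* if there is a constant $C$ such that, for both choices of sign and all $n,N\ge2$,
$$
S_n^\pm-S_N^\mp\le C\Big(1+\sqrt{\frac n{\log N}}\,(\log n)^\gamma\Big). \tag{2}
$$

Thus the first $n$ terms of one sign may have a large sum, but the terms of the other sign must compensate for it at a prescribed rate.

### 3.2 Test Operators

To bound eigenvalues by $\|W\|_\infty$, we pair $W$ with a kernel of small $L^1$ norm. The kernel of a projection of rank $n$ has $L^1$ norm at most $\sqrt n$. We reduce this norm by allowing a larger trace.

The first lemma is the radial isotropic position [17, 7]. A proof is included in A.1.

**Lemma 3.2.** *Let $v:[0,1]\to\mathbb R^D$ be measurable. Suppose that for every $a\ne0$ we have $\langle a,v(x)\rangle\ne0$ almost everywhere. Then there is an invertible matrix $B$ such that $\psi=Bv/|Bv|$ satisfies $\int_0^1\psi\psi^{\mathsf T}=I/D$.*

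Call an orthonormal system $\phi=(\phi_1,\dots,\phi_n)$ in $L^2[0,1]$ *generic* if $p(\phi(x))\ne0$ almost everywhere, for every nonzero polynomial $p$.

Generic systems are dense among orthonormal systems. To see this, approximate a given system by a step function $s:[0,1]\to\mathbb R^n$, and let $g:[0,1]\to[0,1]^n$ be measure preserving. For $\varepsilon>0$, the distribution of $s+\varepsilon g$ is absolutely continuous. Gram–Schmidt orthonormalization is an invertible linear change of coordinates, so it preserves this property. It is also continuous at orthonormal systems.

**Proposition 3.3.** *Let $\phi_1,\dots,\phi_n$ be a generic orthonormal system, let $P$ be the orthogonal projection onto its span, and let $k\ge1$. There is a symmetric kernel $K\in L^2([0,1]^2)$ of finite rank such that*
$$
P\preceq T_K\preceq I,\qquad \operatorname{tr}T_K\le\binom{n+k-1}{k},\qquad \|K\|_{L^1}\le\sqrt{\frac{n+k-1}{k}} .
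$$

*Proof.* Let $v(x)$ be the vector of all monomials of degree $k-1$ in $\phi_1(x),\dots,\phi_n(x)$. It has $D=\binom{n+k-2}{k-1}$ entries. By genericity, Lemma 3.2 applies and gives $\psi=Bv/|Bv|$. Put
$$
V=\operatorname{span}\{\phi_j\psi_i:\ j\le n,\ i\le D\}\subset L^2[0,1].
$$
Each element of $V$ is a homogeneous polynomial of degree $k$ in $\phi$, divided by the fixed function $|Bv|$. Hence
$$
\dim V\le\binom{n+k-1}{k}=\frac{n+k-1}{k}\,D .
$$

Let $\Pi$ be the kernel of the orthogonal projection onto $V$, and define
$$
K(x,y)=\Pi(x,y)\,\langle\psi(x),\psi(y)\rangle .
$$
If $M_i$ denotes multiplication by $\psi_i$, then $T_K=\sum_iM_iT_\Pi M_i$ and $\sum_iM_i^2=I$. It follows that $0\preceq T_K\preceq I$ and $\operatorname{tr}T_K=\dim V$. Since $M_i\phi_j\in V$, we have $T_K\phi_j=\phi_j$. As $T_K$ is positive semidefinite, this gives $T_K\succeq P$.

Finally, $\|\Pi\|_{L^2}^2=\dim V$. By isotropy,
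$$
\iint\langle\psi(x),\psi(y)\rangle^2\,dx\,dy=\operatorname{tr}\big((I/D)^2\big)=1/D .
$$
The Cauchy–Schwarz inequality gives $\|K\|_{L^1}\le\sqrt{\dim V/D}$. ∎

### 3.3 Realizing a List Scale by Scale

For the converse, we split a list into finitely supported pieces whose cumulative sums stay bounded. A single eigenvalue may be shared among many pieces.

**Proposition 3.4.** *Let $a\ge1$. Suppose that a list $\lambda=(\lambda_j)_{j\in J}$ is the entrywise sum $\sum_{l\ge1}b^l$, where $b^l_j\lambda_j\ge0$ for all $j,l$, and $b^l$ has at most $\exp(a2^l)$ nonzero entries. Suppose that*
$$
\tau=\sup_L\Big|\sum_{l\le L}\sum_jb_j^l\Big|<\infty,\qquad \sigma=\sum_{l\ge1}2^{l/2}\|b^l\|_2<\infty .
$$
*Then $\lambda$ is the spectrum of a graphon $W$ with $T_W1=0$ and $\|W\|_\infty\le\tau+C_a\sigma$, where $C_a$ depends only on $a$.*

The proof is in A.2.

## 4 Main Results on Graphon Spectra

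We first prove the inequality and state its optimality. We then give the converse, apply it to decay rates and unbounded GRSOs, and discuss the remaining gap.

### 4.1 A Sharp Inequality Between the Two Signs

**Theorem 4.1.** *Let $W$ be a graphon. Let $n,k\ge1$ and $N\ge0$ be integers with $n+N\ge\binom{n+k-1}{k}$. Then, for both choices of sign,*
$$
S_n^\pm-S_N^\mp\le\|W\|_\infty\sqrt{1+\frac{n-1}{k}} . \tag{3}
$$

*Proof.* Take $P$ and $K$ as in Proposition 3.3, and put $Q=T_K-P$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le N$. If $(e_j)$ are orthonormal eigenfunctions of $T_W$, the numbers $\langle Qe_j,e_j\rangle$ lie in $[0,1]$ and have sum at most $N$. Therefore
$$
\operatorname{tr}(T_WQ)=\sum_j\lambda_j\langle Qe_j,e_j\rangle\ge-S_N^- .
$$
It follows that
$$
\operatorname{tr}(T_WP)-S_N^-\le\operatorname{tr}(T_WT_K)=\iint WK\le\|W\|_\infty\sqrt{\frac{n+k-1}{k}} .
$$
By density of generic systems, the resulting bound on $\operatorname{tr}(T_WP)$ holds for every orthogonal projection $P$ of rank $n$. The supremum of $\operatorname{tr}(T_WP)$ over these projections is $S_n^+$, by Ky Fan's principle. For the other sign, replace $W$ by $-W$. ∎

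**Theorem 4.2 (Optimality).** *Let $n\ge2$ and $N\ge0$, and let $k\ge1$ be the largest integer with $\binom{n+k-1}{k}\le n+N$. Then*
$$
\frac1{82}\sqrt{1+\frac{n-1}{k}}\le\sup_W\,(S_n^+-S_N^-)\le\sqrt{1+\frac{n-1}{k}} .
$$
*The supremum may be taken over graphons with values in $[-1,1]$, or over graphons with values in $[0,1]$.*

The proof is in A.3.

### 4.2 Necessary and Sufficient Conditions

**Theorem 4.3.**

1. *Every graphon spectrum is $\frac12$-balanced.*
2. *If a list is $\gamma$-balanced for some $\gamma<-1$, then it is the spectrum of a graphon $W$ with $T_W1=0$.*

*Proof of (1).* For $n,N\ge2$, let $k=\max\{1,\lfloor\log N/\log n\rfloor\}$. Then $\binom{n+k-1}{k}\le n^k\le n+N$ and $k\ge\log N/(2\log n)$. Thus (3) gives (2) with $\gamma=1/2$ and $C=\sqrt2\,\|W\|_\infty$. ∎

The proof of (2) is in A.4.

Since $T_W1=0$ in part (2), the graphon $\frac12+W/(2\|W\|_\infty)$ has the eigenvalue $\frac12$ together with a rescaled copy of the list. Its values lie in $[0,1]$. Hence all decay rates constructed below also occur for graphons that describe edge probabilities.

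The exponent in part (1) cannot be lowered.

**Proposition 4.4.** *Every square-summable list with $\lambda_j^+=\lambda_j^-$ for all $j$ is a graphon spectrum. Some of these lists are not $\gamma$-balanced for any $\gamma<1/2$.*

*Proof.* Let $\rho^2=\sum_j(\lambda_j^+)^2$. Split $[0,\frac12)$ into intervals $I_j$ of length $(\lambda_j^+)^2/(2\rho^2)$, and put $u_j=|I_j|^{-1/2}\mathbf 1_{I_j}$. Let $v_j$ be the $L^2$-normalized Rademacher functions of $[\frac12,1]$. The kernel
$$
\sum_j\lambda_j^+(u_j\otimes v_j+v_j\otimes u_j)
$$
is bounded by $2\rho$. Its nonzero eigenvalues are $\pm\lambda_j^+$, with eigenfunctions $u_j\pm v_j$.

For the second claim, repeat each of the values $\pm1/(i\sqrt{m_i})$ exactly $m_i=2^{2^i}$ times, for $i\ge1$. Take $n=m_1+\dots+m_i$ and $N=n-m_i/2$. The left side of (2) is $\sqrt{m_i}/(2i)$. The right side is $O(\sqrt{m_i}\,2^{i(\gamma-1/2)})$. ∎

### 4.3 Decay Rates

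Mercer's theorem says that $S_n^+$ is bounded if $S_n^-$ is bounded. Once $S_n^-$ grows like a power of $\log n$, the sum $S_n^+$ can grow like a power of $n$. The next corollary identifies that power.

**Corollary 4.5.** *Let $s>0$.*

1. *If a graphon spectrum satisfies $S_n^-\lesssim(\log n)^s$ for $n\ge2$, then $S_n^+\lesssim(n\log n)^{s/(2s+1)}$.*
2. *If $0<\theta<s/(2s+1)$, then every list with $(\log n)^s\lesssim S_n^\pm\lesssim n^\theta$ for both signs is a graphon spectrum.*

*In particular, the exponent of $n$ in (1) is optimal.*

*Proof.* For (1), apply Theorem 4.3(1) with $\log N\asymp(n\log n)^{1/(2s+1)}$.

For (2), suppose that $S_n^\pm>S_N^\mp$. Then $\log N\lesssim n^{\theta/s}$, so $\sqrt{n/\log N}\gtrsim n^{1/2-\theta/(2s)}$. This exponent is larger than $\theta$. Hence the list is $\gamma$-balanced for every $\gamma$, and Theorem 4.3(2) applies. Optimality follows by choosing $S_n^-\asymp(\log n)^s$ and $\lambda_j^+=j^{\theta-1}$. ∎

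Since $n\lambda_n^+\le S_n^+$, the case $s=1$ is the example in the abstract.

**Corollary 4.6.** *Let $0<\alpha\le\beta$ and $(\alpha,\beta)\ne(\frac23,1)$. A list with $\lambda_j^+\asymp j^{-\alpha}$ and $\lambda_j^-\asymp j^{-\beta}$ is a graphon spectrum if and only if*
$$
\alpha>\begin{cases}1/2&\text{when }\beta<1,\\ 2/3&\text{when }\beta=1,\\ 1&\text{when }\beta>1.\end{cases}
$$

*Proof.* Suppose that $\beta<1$. Necessity is square summability. Sufficiency is Corollary 4.5(2) with $\theta=1-\alpha$ and $s$ large.

For $\beta=1$, use both parts of Corollary 4.5 with $s=1$.

Suppose that $\beta>1$. Letting $N\to\infty$ in Theorem 4.3(1) shows that $S_n^+$ is bounded, so $\alpha>1$. Conversely, a summable list is $\gamma$-balanced for every $\gamma$. ∎

### 4.4 Spectra of Unbounded GRSOs

An unbounded GRSO has finitely many eigenvalues, counted with multiplicity, in each compact subset of $\mathbb R\setminus\{0\}$. The only further restriction concerns the eigenvalues near zero.

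**Corollary 4.7.** *Let $\nu$ be a family of nonzero real numbers with finitely many terms in each compact subset of $\mathbb R\setminus\{0\}$. Let $\lambda$ be its part in $[-1,1]$. Then $\nu$ is the family of nonzero eigenvalues of an unbounded GRSO if and only if $\lambda$ is a graphon spectrum. In particular, it is necessary that $\lambda$ be $\frac12$-balanced, and sufficient that it be $\gamma$-balanced for some $\gamma<-1$.*

*Proof.* Necessity is Definition 2.2 with $R=1$.

Conversely, let $W$ have spectrum $\lambda$. On $L^2[0,\frac12]$, define $\mathcal L$ by the kernel $2W(2x,2y)$. On $L^2[\frac12,1]$, assign the remaining terms of $\nu$ to distinct Rademacher functions, and let $\mathcal L$ vanish on their orthogonal complement. The spectrum of $\mathcal L$ consists of the eigenvalues $\nu_j$ and $0$.

An eigenfunction $\phi$ of $T_W$ with eigenvalue $\lambda_j\ne0$ is bounded, because $\phi=T_W\phi/\lambda_j$. Hence the kernel of $\mathcal LP_{\mathcal L}(R)$ differs from the bounded kernel of $\mathcal LP_{\mathcal L}(1)$ by finitely many bounded terms of rank one. ∎

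### 4.5 The Logarithmic Gap

Let $\mu(n,M)$ be the least value of $\max_{i\ne j}|\langle v_i,v_j\rangle|$ over unit vectors $v_1,\dots,v_M\in\mathbb R^n$. Let $G$ be the Gram matrix of an optimal configuration. The graphon induced by $G-I$ has sup norm $\mu(n,M)$. It has at most $n$ positive eigenvalues, with sum at least $1-n/M$. It has at most $M$ negative eigenvalues, each of modulus at most $1/M$. Thus Theorem 4.1 gives
$$
\mu(n,M)\ge\Big(1-\frac1M\binom{n+k-1}{k}\Big)\sqrt{\frac{k}{n+k-1}} .
$$

For $M=n^k$ with $\log n\le k\le\sqrt n$, this lower bound has order $\sqrt{k/n}$, as in [1]. Random vectors give the upper bound $O(\sqrt{k\log n/n})$. We know of no result that closes this gap. The next proposition shows that the quantitative inverse spectral problem contains this question.

For a finite list $\lambda$, let $\Gamma(\lambda)$ be the infimum of $\|W\|_\infty$ over graphons with spectrum $\lambda$. Let $\Gamma(n,M)$ be the infimum of $\Gamma(\lambda)$ over finite lists that have at most $n$ positive terms and satisfy $S_n^+\ge\frac12$ and $\sum_j(\lambda_j^-)^2\le1/M$.

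**Proposition 4.8.** *If $M\ge(64n)^2$, then*
$$
\frac1{16}\,\mu\Big(n,\Big\lfloor\frac{\sqrt M}{32n}\Big\rfloor\Big)\le\Gamma(n,M)\le\mu(n,M).
$$

The proof is in A.5. The gap for $\mu$ corresponds to a factor $(\log n)^{1/2}$ in Theorem 4.3. The remaining factor $(\log n)^{1+\varepsilon}$ comes from summing over scales in A.4.

## 5 Conclusions

The boundedness of a graphon imposes a quantitative balance between its positive and negative eigenvalues. Theorems 4.1 and 4.2 determine the largest possible imbalance, up to an absolute constant, for every pair of indices. Theorem 4.3 shows that balance also suffices to realize a prescribed spectrum exactly, at the cost of a power of $\log n$. Corollary 4.7 carries both statements over to the unbounded GRSOs of [12].

We have not determined the largest exponent $\gamma$ for which balance is sufficient. We also do not know whether a graphon can have $\lambda_j^+\asymp j^{-2/3}$ and $\lambda_j^-\asymp j^{-1}$, the one case omitted from Corollary 4.6.

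## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

We may assume that $|v|=1$. There is an $\varepsilon\in(0,1)$ such that, for every unit vector $a$, the set $\{|\langle a,v\rangle|<\varepsilon\}$ has measure at most $1/(2D)$. Otherwise, letting $\varepsilon\to0$ and passing to a convergent sequence of unit vectors would give an $a$ for which $\{\langle a,v\rangle=0\}$ has positive measure.

For positive definite $M$, put
$$
F(M)=\int_0^1\log\langle Mv,v\rangle\,dx-\frac1D\log\det M .
$$
This function is smooth and invariant under positive scaling. Normalize $M$ to have largest eigenvalue $1$, with unit eigenvector $a$, and let $m$ be its least eigenvalue. Then $\langle Mv,v\rangle\ge\max\{\langle a,v\rangle^2,m\}$ and $\det M\le m$. Hence
$$
F(M)\ge2\log\varepsilon+\frac1{2D}\log m-\frac1D\log m ,
$$
which tends to infinity as $m\to0$. So $F$ attains its minimum. At a minimizer the derivative vanishes, that is,
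$$
\int_0^1\frac{vv^{\mathsf T}}{\langle Mv,v\rangle}\,dx=\frac1DM^{-1}.
$$
Take $B=M^{1/2}$. ∎

### A.2 Proof of Proposition 3.4

We begin with a selection lemma, which adapts the argument of [2].

**Lemma A.1.** *Let $M=1296d^3$. Suppose that points $x^1,\dots,x^M\in\{\pm1\}^d$ are to be chosen in turn. Each must lie in an allowed set of measure at least $1-\frac1{648}$, which may depend on the earlier choices. Then the points can be chosen so that, for some probability weights $w_i$,*
$$
\sum_iw_ix^i=0,\qquad\sum_iw_ix^i(x^i)^{\mathsf T}=I . \tag{4}
$$

*Proof.* Let $\mathcal G$ be the span of the characters $\chi_A$ with $|A|\in\{1,2\}$. Its dimension is at most $d^2$. A nonzero $g\in\mathcal G$ has mean zero, so by (1),
$$
\tfrac12\|g\|_1=\mathbb E\max\{-g,0\}\le\|g\|_2\,\mathbb P(g\le0)^{1/2}\le9\|g\|_1\,\mathbb P(g\le0)^{1/2}.
$$
Thus every set $\{g\le0\}$ has measure at least $1/324$. There are at most $(2^d+1)^{d^2}\le3^{d^3}$ such sets.

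At each step, each of these sets meets the allowed set in measure at least $1/648$. By averaging, some allowed point belongs to at least a fraction $1/648$ of the sets that contain no earlier point. Choose such a point. After $M$ steps, the number of sets that contain no chosen point is at most $3^{d^3}e^{-2d^3}<1$.

Hence no $g\in\mathcal G$ is positive at all chosen points. By separation, $0$ lies in the convex hull of the vectors $(\chi_A(x^i))_{|A|\in\{1,2\}}$. This is (4). ∎

*Proof of Proposition 3.4.* We may assume that $J\ne\emptyset$. Choose nonempty sets $J_l\subset J$ containing the support of $b^l$, with $|J_l|\le\exp(a2^l)$. Put $\sigma_l=2^{l/2}\|b^l\|_2$.

**Step 1: a labelled tree.** Take a tree with root at level $0$, in which each node of level $l-1$ has $1296|J_l|^3$ children. Level $l$ has at most $\exp(a'2^l)$ nodes, where $a'=6a+4$.

We will give each node $u$ of level $l\ge1$ a label $\epsilon(u)\in\{\pm1\}^{J_l}$. For nodes $u,v$ of levels $l,m\ge1$, define
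$$
B(u,v)=\sum_{j\in J_l\cap J_m}\operatorname{sign}(\lambda_j)\sqrt{b_j^lb_j^m}\;\epsilon_j(u)\epsilon_j(v).
$$
Then $B(u,u)=\sum_jb_j^l$. For distinct nodes of levels $l\le m$, we require
$$
|B(u,v)|\le\kappa\,2^{l/2}\sqrt{\|b^l\|_2\|b^m\|_2}=\kappa\,2^{-(m-l)/4}\sqrt{\sigma_l\sigma_m}, \tag{5}
$$
where $\kappa$ depends only on $a$.

Label the nodes level by level, treating siblings consecutively. Suppose that $v$ is the next node, of level $m$, and that $u$ is an already labelled node, of level $l\le m$. As a linear form in $\epsilon(v)$, the sum $B(u,v)$ has coefficients whose squares add up to at most $\|b^l\|_2\|b^m\|_2$. By Hoeffding's inequality, the labels of $v$ that violate (5) for this $u$ have measure at most $2\exp(-\kappa^22^l/2)$. The forbidden labels therefore have total measure at most
$$
\sum_{l\ge1}2\exp\big((a'-\kappa^2/2)2^l\big).
$$
Fix $\kappa$ so that this is at most $1/648$. By Lemma A.1, we can label the children of every node so that (5) holds and so that their labels satisfy (4) for some weights.

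**Step 2: the eigenfunctions.** Assign $[0,1)$ to the root. Divide the interval of each node among its children in proportion to their weights. Let $u_l(x)$ be the node of level $l$ whose interval contains $x$, and put
$$
\xi_{jl}(x)=\epsilon_j(u_l(x)),\qquad j\in J_l .
$$
By (4), conditionally on $u_{l-1}(x)$, the vector $(\xi_{jl})_{j\in J_l}$ has mean zero and identity covariance. Hence the functions $\xi_{jl}$, over all $j$ and $l$, are orthonormal and have mean zero. Since $\sum_lb_j^l/\lambda_j=1$, the same is true of
$$
\phi_j=\sum_{l:\,j\in J_l}\sqrt{b_j^l/\lambda_j}\;\xi_{jl},\qquad j\in J .
$$
As $\|\lambda\|_2\le\sigma$, the series $W=\sum_j\lambda_j\,\phi_j\otimes\phi_j$ converges in $L^2$. This kernel has spectrum $\lambda$, and $T_W1=0$.

**Step 3: boundedness.** Let $\phi_j^L$ be the part of $\phi_j$ with $l\le L$, and put
$$
W_L(x,y)=\sum_j\lambda_j\phi_j^L(x)\phi_j^L(y)=\sum_{l,m\le L}B\big(u_l(x),u_m(y)\big).
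$$
The terms with $u_l(x)=u_m(y)$ are exactly those with $l=m\le L'$, for some $L'=L'(x,y)\le L$. Their sum has modulus at most $\tau$. By (5), the remaining terms contribute at most
$$
\kappa\sum_{l,m}2^{-|l-m|/4}\,\frac{\sigma_l+\sigma_m}{2}\le12\kappa\sigma .
$$

Terms of $W-W_L$ with different $j$ are orthogonal, so
$$
\|W-W_L\|_{L^2}^2=\sum_j\lambda_j^2\,\|\phi_j\otimes\phi_j-\phi_j^L\otimes\phi_j^L\|_{L^2}^2\longrightarrow0
$$
by dominated convergence. Therefore $|W|\le\tau+12\kappa\sigma$ almost everywhere. ∎

### A.3 Proof of Theorem 4.2

The upper bound is Theorem 4.1. Let $\Delta$ be the supremum over graphons with values in $[0,1]$. The graphon $W=1$ gives $\Delta\ge1$, which proves the lower bound when $n<100k$. Assume from now on that $n\ge100k$, and put $r=10k$.

On $\{\pm1\}^n$, let $\ell(x)=n^{-1/2}\sum_jx_j$. Let $p$ have degree at most $r$. Hölder's inequality, hypercontractivity and (1) give
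$$
|\mathbb E[\ell p]|\le\|\ell\|_{2r}\,\|p\|_1^{1-1/r}\|p\|_2^{1/r}\le3\sqrt{2r}\,\|p\|_1 .
$$
By the Hahn–Banach theorem, there is an $f:\{\pm1\}^n\to[-1,1]$ with
$$
\mathbb E[fp]=\frac{\mathbb E[\ell p]}{3\sqrt{2r}}
$$
for all such $p$. By averaging over permutations of the coordinates, we may take $f$ symmetric. Then $\hat f(\{j\})=1/(3\sqrt{2rn})$, and all other coefficients with $|A|\le r$ vanish. By symmetry and Parseval's identity, $|\hat f(A)|\le\binom n{|A|}^{-1/2}$ for every $A$.

Let $g=\sum_A2^{-|A|}\hat f(A)\chi_A$. This is the convolution of $f$ with a probability measure, so $|g|\le1$. For $r<m\le n$ we have $4^m\binom nm\ge\binom nr$. Indeed, $\binom nm\ge\binom nr$ if $m\le n/2$, and $4^m\ge2^n$ otherwise. Thus every negative coefficient of $g$ has modulus at most
$$
\binom nr^{-1/2}\le\Big(\frac{10k}{n}\Big)^{5k}.
$$
By maximality of $k$,
$$
N<\binom{n+k}{k+1}\le\Big(\frac{e(n+k)}{k+1}\Big)^{k+1}\le\Big(\frac{3n}{k}\Big)^{2k}.
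$$
The product of these two bounds is $\big(9\cdot10^5(k/n)^3\big)^k\le1$.

Identify the points of the cube with $2^n$ equal intervals, and put $W(x,y)=\frac12(1+g(xy))$, where $xy$ is the coordinatewise product. This graphon has values in $[0,1]$. Its eigenvalues on the characters are $\frac12$ and $\frac12\hat g(A)$ for $A\ne\emptyset$. Therefore
$$
S_n^+\ge\frac{\sqrt n}{12\sqrt{20k}}\ge\frac1{54}\sqrt{\frac nk},\qquad S_N^-\le\frac12\le\frac\Delta2 .
$$
It follows that $\sqrt{n/k}\le81\Delta$. Together with $\Delta\ge1$, this gives $1+n/k\le82^2\Delta^2$. ∎

### A.4 Proof of Theorem 4.3(2)

We construct a decomposition as in Proposition 3.4 by soft thresholding. Implicit constants may depend on the list and on $\gamma$.

Write $\gamma=-1-\eta$ with $\eta>0$, and put $\omega(n)=(\log(n+1))^{-1-\eta}$. There is a constant $C_0$ such that
$$
S_n^\pm-S_N^\mp\le C_0+C_0\sqrt{\frac n{\log N}}\,\omega(n)\qquad(n\ge1,\ N\ge2). \tag{6}
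$$
Taking $N=2$ and using $n\lambda_n^\pm\le S_n^\pm$, we obtain
$$
\lambda_n^\pm\lesssim\omega(n)/\sqrt n . \tag{7}
$$
In particular, $\lambda$ is square summable.

**Step 1: the decomposition.** For $t>0$, let
$$
F_\pm(t)=\sum_j\max\{\lambda_j^\pm-t,0\}.
$$
These functions are continuous and nonincreasing, and they vanish for large $t$. For $l\ge1$, put
$$
N_l=2^{2^l},\qquad s_l=\min\{F_+(1/N_l),F_-(1/N_l)\}+C_0+2,
$$
$$
t_l^\pm=\min\{t\ge1/N_l:\ F_\pm(t)\le s_l\}.
$$
The sequence $s_l$ is nondecreasing, so $t_l^\pm$ is nonincreasing in $l$. Moreover,
$$
F_\pm(t_l^\pm)=\min\{F_\pm(1/N_l),s_l\}\in[s_l-C_0-2,\ s_l]. \tag{8}
$$

Let $r^l$ be obtained from $\lambda$ by clipping every entry to the interval $[-t_l^-,t_l^+]$. Put $r^0=\lambda$ and $b^l=r^{l-1}-r^l$. Then $b_j^l\lambda_j\ge0$. The support of $b^l$ lies in $\{j:|\lambda_j|>1/N_l\}$, which has at most $\|\lambda\|_2^2N_l^2\le\exp(a2^l)$ elements for a suitable $a$. By (8),
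$$
\Big|\sum_{l\le L}\sum_jb_j^l\Big|=|F_+(t_L^+)-F_-(t_L^-)|\le C_0+2 .
$$
Also $\|b^l\|_2\le\|r^{l-1}\|_2$. It remains to prove that
$$
\sum_l2^{l/2}\|r^l\|_2<\infty . \tag{9}
$$
Indeed, (9) gives both $\lambda=\sum_lb^l$ and $\sigma<\infty$, so Proposition 3.4 then applies.

By symmetry it suffices to treat the positive entries. Write $t_l=t_l^+$, and put
$$
n_l=\#\{j:\lambda_j^+>t_l\},\qquad y_l^2=2^l\sum_j\min\{\lambda_j^+,t_l\}^2 .
$$
The sequence $n_l$ is nondecreasing. We must show that $\sum_ly_l<\infty$. Call $l$ *active* if $t_l>1/N_l$.

**Step 2: inactive levels.** If $t_l=1/N_l$, then (7) gives
$$
y_l^2\le2^l\Big(\frac1{N_l}+\sum_{j>N_l}(\lambda_j^+)^2\Big)\lesssim2^{-2\eta l}. \tag{10}
$$

**Step 3: active levels.** If $l$ is active, then $F_+(1/N_l)>s_l=F_+(t_l)$. The minimum in the definition of $s_l$ is therefore attained by $F_-$. Since $F_-(1/N_l)\ge S_{N_l}^--1$, we get
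$$
F_+(t_l)\ge S_{N_l}^-+C_0+1 .
$$
In particular, $n_l\ge1$. For $j\ge n_l$ we have $\sum_{i\le j}\min\{\lambda_i^+,t_l\}=S_j^+-F_+(t_l)$. Hence, by (6),
$$
1+j\min\{\lambda_j^+,t_l\}\le S_j^+-S_{N_l}^--C_0\lesssim2^{-l/2}\sqrt j\,\omega(j)\qquad(j\ge n_l). \tag{11}
$$

Take $j=n_l$. The first term on the left gives $n_l\gtrsim2^l$, and so $\log(n_l+1)\gtrsim l$. The second term then gives
$$
2^ln_lt_l^2\lesssim\omega(n_l)^2\lesssim l^{-2-2\eta}. \tag{12}
$$
For $j>n_l$, inequality (11) gives
$$
2^l(\lambda_j^+)^2\lesssim\omega(j)^2/j . \tag{13}
$$
By (10), (12) and (13), the whole sequence $(y_l)$ is bounded.

**Step 4: summation.** For active $l$, put $z_l^2=\sum_{n_l<j\le n_{l+1}}\omega(j)^2/j$. Split the sum defining $y_l^2$ at $n_l$ and $n_{l+1}$. The terms with $j>n_{l+1}$ contribute at most $y_{l+1}^2/2$. By (12) and (13),
$$
y_l\le2^{-1/2}y_{l+1}+C\,(l^{-1-\eta}+z_l).
$$

We have $z_l\le l^{-1-\eta}+l^{1+\eta}z_l^2$. The intervals $(n_l,n_{l+1}]$ are disjoint, and $l\lesssim\log(j+1)$ when $l$ is active and $j>n_l$. Therefore
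$$
\sum_{l\text{ active}}l^{1+\eta}z_l^2\lesssim\sum_{j\ge1}\frac1{j(\log(j+1))^{1+\eta}}<\infty .
$$

Together with (10), this shows that $y_l\le2^{-1/2}y_{l+1}+e_l$ for every $l$, where $e_l\ge0$ and $\sum_le_l<\infty$. Since $(y_l)$ is bounded, iteration gives $y_l\le\sum_{m\ge l}2^{-(m-l)/2}e_m$. Thus $\sum_ly_l<\infty$, which proves (9). ∎

### A.5 Proof of Proposition 4.8

The upper bound is given by the graphon induced by $G-I$ in Subsection 4.5.

For the lower bound, let $W$ have a spectrum as in the definition of $\Gamma(n,M)$, and put $c=\|W\|_\infty$. We may assume that $c\le1$. Let $\phi_j$ be orthonormal eigenfunctions for the positive eigenvalues, and define
$$
u(x)=\Big(\sqrt{\lambda_j^+}\,\phi_j(x)\Big)_{j\le n}\in\mathbb R^n,\qquad q(x)=\sum_{j:\ \lambda_j^+\ge1/(4n)}\lambda_j^+\phi_j(x)^2 .
$$
Then $q\le|u|^2$ and $\int q\ge\frac14$. Bessel's inequality for $W(x,\cdot)$ gives
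$$
q(x)\le4n\sum_j(\lambda_j^+)^2\phi_j(x)^2\le4nc^2
$$
almost everywhere. Hence $X=\{q\ge\frac18\}$ has measure at least $1/(32nc^2)$.

The kernel $\langle u(x),u(y)\rangle-W(x,y)$ has squared $L^2$ norm $\sum_j(\lambda_j^-)^2\le1/M$. For independent uniform points $x,y\in X$, Chebyshev's inequality gives
$$
\mathbb P\big(|\langle u(x),u(y)\rangle|>2c\big)\le\frac1{Mc^2|X|^2}\le\frac{(32n)^2}{M}.
$$
By the first moment method [3], there are $\lfloor\sqrt M/(32n)\rfloor$ points of $X$ for which no pair has this property. Since $|u|^2\ge\frac18$ on $X$, the corresponding unit vectors $u(x)/|u(x)|$ have pairwise inner products of modulus at most $16c$. ∎
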